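\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Nodes}{\mathcal{N}}

\begin{document}

\title{A Short Proof of the Scheduling Guarantees for\\ Age of Processed Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitoring system can act on a status update only after processing it. Nikunram, Meesena, Turner, and Supittayapornpong studied this delay for sensors that share a reliable slotted channel, where sensor $i$ feeds its own non-preemptive processor with a constant processing time $D_i$. They showed that their Power-2, Back-Off, and Max-Weight policies are $2$-optimal for the weighted average age of processed information. The factors improve to $4/3$, $4/3$, and $5/3$ when $\sum_i 1/D_i\le 1$, and Back-Off also has an explicit bound on the maximum age. We give a short, self-contained proof of all these guarantees. The hardest step of the original analysis, that no Back-Off countdown expires, is replaced by one inequality on the current state of the scheduler, checked one slot at a time. The rest of the age analysis comes from a single decomposition of time, and needs neither a reduction to drop-free policies nor long-term transmission rates.
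\end{abstract}

\section{Introduction}

Vehicles, medical monitors, and other real-time systems make decisions from sensor readings that must first be transmitted and then processed. The staleness of such readings is commonly measured by the \emph{age of information} (AoI) \cite{kaul,survey}. For a shared wireless channel, the literature provides lower bounds on the average age \cite{kadota18}, max-weight policies with constant-factor guarantees \cite{kadota18,kadota19,talak}, and cyclic policies that meet age thresholds \cite{li}. In these works, an update counts as soon as it is delivered.

Nikunram \emph{et al.} \cite{source} count an update from node $i$ only after a dedicated processor has spent $D_i$ slots on it. The resulting metric is the \emph{age of information processed} (AoIP). Their main result \cite[Theorems 4--6 and Corollary 1]{source} concerns three policies for a reliable channel that carries one freshly generated packet per slot. Power-2, Back-Off, and Max-Weight all come within a factor $2$ of the optimal weighted average AoIP. If $\sum_i 1/D_i\le1$, the factors are $4/3$, $4/3$, and $5/3$, respectively. In addition, Back-Off keeps each AoIP below an explicit bound.

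Most of the difficulty lies in showing that a Back-Off countdown never reaches zero, which takes up the appendix of \cite{source}. Back-Off is an earliest-deadline-first rule, so this fact also follows from known scheduling theory. That theory includes the utilization bound of Liu and Layland \cite{liu}, the demand bound for sporadic tasks \cite{baruah}, a comparison with fractional schedules \cite{devanur}, and Kuszmaul's analysis of bamboo trimming \cite{kuszmaul}. The last two give the simplest earlier proofs of this step that we know. Both reason about a collection of jobs released over the course of the schedule.

We prove the full result of \cite{source} from first principles. Three simplifications make the proof short.
\begin{itemize}
\item The deadline property follows from one inequality, \eqref{eq:invariant}, which involves only the current state. Its proof uses no chain of waiting periods, busy interval, set of jobs, or comparison schedule.
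\item We measure age from the last packet that was \emph{not dropped}. The AoIP is a shifted copy of this age under every policy, so no reduction to drop-free policies is needed.
\item We cut a finite horizon into runs on which this age reads $1,2,3,\dotsc$. The lower bound and all three upper bounds are read off these runs, without assuming that any time average converges.
\end{itemize}
The model, the policies, and the guarantees are those of \cite{source}; our contribution is the proof.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:runs} introduces runs and derives the lower bound, and Section~\ref{sec:policy} proves the guarantees of the three policies. Section~\ref{sec:compare} compares the argument with earlier ones and identifies what it borrows. Section~\ref{sec:conclusion} concludes.

\section{System Model}
\label{sec:model}

\subsection{Network and Processors}

The nodes $\Nodes=\{1,\dotsc,N\}$ share a channel in slots $t=1,2,\dotsc$. Node $i$ has a weight $w_i>0$ and its own non-preemptive processor, which needs an integer number $D_i\ge1$ of slots per packet. We write $x_i(t)=1$ if node $i$ transmits in slot $t$, and $x_i(t)=0$ otherwise. A \emph{policy} is any choice of these variables that obeys the interference constraint
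\begin{equation}\label{eq:interference}
\sum_{i\in\Nodes}x_i(t)\le1,\qquad t\ge1.
\end{equation}
A packet is generated when it is sent and reaches its processor one slot later.

\subsection{Wasteful Transmission}

A packet that finds its processor occupied is dropped, and its transmission is \emph{wasteful}. We call every other transmission \emph{accepted}. Formally, let $f_i(t)=1$ if node $i$ has an accepted transmission in a slot $s$ with $t-D_i<s<t$, and let $f_i(t)=0$ otherwise. A transmission of node $i$ in slot $t$ is accepted exactly when $f_i(t)=0$.

A policy is \emph{drop-free} if all its transmissions are accepted. This is the case whenever the transmissions of each node $i$ are at least $D_i$ slots apart.

\subsection{Age of Information}

The AoIP of node $i$ starts at $A_i^P(1)=1$. If node $i$ has an accepted transmission in slot $t-D_i$, then $A_i^P(t+1)=D_i+1$. Otherwise, $A_i^P(t+1)=A_i^P(t)+1$.

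Let $s_i(t)$ be the last slot before $t$ with an accepted transmission of node $i$, or $0$ if there is none. We define the \emph{accepted age} by
\[
a_i(t)=t-s_i(t).
\]
Under a drop-free policy, $a_i(t)$ is the ordinary AoI at the base station, which is called the unprocessed age in \cite{source}.

\subsection{System Objective}

The cost of a policy $\pi$ is
\begin{equation}\label{eq:cost}
J^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i\in\Nodes}w_iA_i^P(t).
\end{equation}
Let $J^*$ be the infimum of $J^\pi$ over all policies. A policy is \emph{$k$-optimal} if $J^\pi\le kJ^*$. In \cite{source} the cost is written as a limit. Our lower bound holds even for the limit inferior, so the choice of convention does not affect the guarantees.

\section{Runs and Preliminary}
\label{sec:runs}

We first express the cost through the accepted ages. We then bound it from below for all policies, and from above for policies whose accepted ages stay small.

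\subsection{Accepted Age and Runs}

Write $\bar a_i(T)=\frac1T\sum_{t=1}^Ta_i(t)$ and $D=\max_iD_i$.

\begin{lemma}[Shift]\label{lem:shift}
Under every policy, $A_i^P(t)=t$ for $t\le D_i+1$, and
\begin{equation}\label{eq:shift}
A_i^P(t+D_i)=a_i(t)+D_i,\qquad t\ge1.
\end{equation}
Consequently,
\begin{equation}\label{eq:cost2}
J^\pi=\limsup_{T\to\infty}\frac1N\sum_{i\in\Nodes}w_i\bigl(\bar a_i(T)+D_i\bigr),
\end{equation}
and the sequences in \eqref{eq:cost} and \eqref{eq:cost2} also have the same limit inferior.
\end{lemma}

\begin{proof}
Nothing is sent before slot $1$, so $A_i^P(t)=t$ for $t\le D_i+1$. This gives \eqref{eq:shift} at $t=1$. From $t$ to $t+1$, both sides are reset to $D_i+1$ if node $i$ has an accepted transmission in slot $t$, and both grow by one otherwise. Hence \eqref{eq:shift} holds for all $t$.

Put $S(T)=\sum_iw_i\sum_{t\le T}(a_i(t)+D_i)$. For $T>D$, the double sum in \eqref{eq:cost} lies between $S(T-D)$ and $S(T)+\sum_iw_iD_i^2$. Divide by $NT$ and let $T\to\infty$.
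\end{proof}

Fix a horizon $T$ and a node $i$, and cut the sequence of slots $1,\dotsc,T$ after each accepted transmission of node $i$. We call the nonempty pieces the \emph{runs} of node $i$. Their lengths add up to $T$, and on a run of length $\ell$ the accepted age takes the values $1,2,\dotsc,\ell$ in order.

\subsection{Lower Performance Bound}

As in \cite{source}, the \emph{optimal rates} $\{r_i^*\}_{i\in\Nodes}$ are the solution of
\begin{equation}\label{eq:program}
\min\ \sum_{i\in\Nodes}\frac{w_i}{r_i}
\quad\text{s.t.}\quad
\sum_{i\in\Nodes}r_i\le1,\quad 0<r_i\le\frac1{D_i}\ \ \forall i.
\end{equation}
A unique solution exists because the objective is continuous, is strictly convex, and tends to infinity as any $r_i$ tends to $0$. If $\sum_i1/D_i\le1$, then clearly $r_i^*=1/D_i$ for every $i$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Every system $\{w_i,D_i\}_{i\in\Nodes}$ satisfies
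\[
J^*\ge\frac1N\sum_{i\in\Nodes}w_iL_i,
\quad\text{where}\quad
L_i=D_i+\frac1{2r_i^*}+\frac12.
\]
\end{theorem}

\begin{proof}
Take any policy and any horizon $T$. Let node $i$ have $n_i$ runs, of lengths $\ell_1,\dotsc,\ell_{n_i}$. By the Cauchy--Schwarz inequality,
\[
\bar a_i(T)=\frac1T\sum_{m=1}^{n_i}\frac{\ell_m(\ell_m+1)}2\ge\frac T{2n_i}+\frac12.
\]
Constraint \eqref{eq:interference} gives $\sum_i(n_i-1)\le T$. Every run except the first and the last has length at least $D_i$, so $(n_i-2)D_i\le T$. With $K=N+2D$, the numbers $r_i=n_i/(T+K)$ are therefore feasible in \eqref{eq:program}. By the optimality of $r^*$,
\[
\sum_{i\in\Nodes}w_i\bar a_i(T)\ge\frac T{T+K}\sum_{i\in\Nodes}\frac{w_i}{2r_i^*}+\sum_{i\in\Nodes}\frac{w_i}2.
\]
Let $T\to\infty$ and apply Lemma~\ref{lem:shift}.
\end{proof}

\subsection{Preliminary of Performance Guarantee}

Put $p_i=\lceil1/r_i^*\rceil$. The constraints in \eqref{eq:program} give
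\begin{equation}\label{eq:periods}
p_i\ge D_i\qquad\text{and}\qquad\sum_{i\in\Nodes}\frac1{p_i}\le1.
\end{equation}

\begin{lemma}[Short Runs]\label{lem:short}
Suppose that a policy has $a_i(t)<2p_i$ for all $i$ and $t$. Then it is $2$-optimal, and it is $4/3$-optimal if $\sum_i1/D_i\le1$. Moreover,
\begin{equation}\label{eq:max}
A_i^P(t)\le2\lceil1/r_i^*\rceil+D_i-1,\qquad i\in\Nodes,\ t\ge1.
\end{equation}
\end{lemma}

\begin{proof}
Ages are integers, so $a_i(t)\le2p_i-1$, and Lemma~\ref{lem:shift} gives \eqref{eq:max}. Each run has length $\ell\le2p_i-1$, and hence mean age $(\ell+1)/2\le p_i$. By \eqref{eq:cost2},
\[
J^\pi\le\frac1N\sum_{i\in\Nodes}w_i(p_i+D_i).
\]
Compare this with Theorem~\ref{thm:lower} term by term. In general, $p_i+D_i\le1/r_i^*+1+D_i\le2L_i$. If $r_i^*=1/D_i$, then $L_i\ge\frac32D_i$, so $p_i+D_i=2D_i\le\frac43L_i$.
\end{proof}

\section{Scheduling Policies}
\label{sec:policy}

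We now define each policy of \cite{source} and prove its guarantee. Throughout, ties may be broken arbitrarily.

\subsection{Power-2 Policy}

Number the nodes so that $r_1^*\ge\dots\ge r_N^*$, and let $P_i$ be the power of two with $1/r_i^*\le P_i<2/r_i^*$. The nodes reserve slots in the order $1,\dotsc,N$. Node $i$ finds the first slot $B_i\in\{1,\dotsc,P_i\}$ that is not yet reserved, and reserves the slots $B_i,B_i+P_i,B_i+2P_i,\dotsc$ for its transmissions.

\begin{theorem}[Performance Guarantee of Power-2]\label{thm:power}
In every system $\{w_i,D_i\}_{i\in\Nodes}$, Power-2 is well defined, obeys \eqref{eq:interference}, and is drop-free. Its cost is at most $2J^*$, and at most $\frac43J^*$ if $\sum_i1/D_i\le1$.
\end{theorem}

\begin{proof}
For $j<i$, the period $P_j$ divides $P_i$. The set of slots reserved before node $i$ is therefore periodic with period $P_i$, and its density is at most $\sum_{j<i}1/P_j\le\sum_{j<i}r_j^*<1$. So $B_i$ exists, and by periodicity all the slots $B_i+kP_i$, $k\ge0$, are still free. This proves \eqref{eq:interference}. The policy is drop-free because $P_i\ge1/r_i^*\ge D_i$. Finally, $a_i(t)\le P_i<2p_i$, so Lemma~\ref{lem:short} applies.
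\end{proof}

\subsection{Back-Off Policy}

Under Back-Off, every node is a \emph{candidate} in slot $1$. A node $i$ that transmits in slot $s$ withdraws, and becomes a candidate again in slot $s+p_i$. Its \emph{countdown} equals $p_i$ in the slot in which it becomes a candidate, and falls by one per slot while it waits. In each slot, a candidate with the smallest countdown transmits. If there is no candidate, the slot stays idle.

One number per node describes this process. Let $e_i(t)=1$ if node $i$ has not transmitted before slot $t$. Otherwise let $e_i(t)=s+p_i$, where $s$ is its last transmission before $t$. Then node $i$ is a candidate exactly when $e_i(t)\le t$, and in that case its countdown is $e_i(t)+p_i-t$.

The next lemma shows that the countdowns stay positive. We state it for arbitrary real periods, since this does not lengthen the proof.

\begin{lemma}[Deadlines Are Met]\label{lem:deadline}
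Let $p_i$ and $e_i(1)$, $i\in\Nodes$, be any positive reals with $\sum_i1/p_i\le1$. In slot $t$, call $\lceil e_i(t)+p_i\rceil$ the deadline of node $i$, and call node $i$ a candidate if $e_i(t)\le t$. Suppose that in every slot $t$ with a candidate, a candidate $j$ with the earliest deadline is served, and $e_j(t+1)\ge e_j(t)+p_j$. Suppose also that $e_i(t+1)=e_i(t)$ whenever node $i$ is not served. Then
\[
t<e_i(t)+p_i,\qquad i\in\Nodes,\ t\ge1.
\]
\end{lemma}

\begin{proof}
Fix a slot $d$, and count the whole periods that fit between $e_i(t)$ and $d$:
\[
q_i(t)=\max\left\{0,\left\lfloor\frac{d-e_i(t)}{p_i}\right\rfloor\right\}.
\]
Thus $q_i(t)>0$ exactly when the deadline of node $i$ is at most $d$. We show by induction on $t$ that
\begin{equation}\label{eq:invariant}
\sum_{i\in\Nodes}q_i(t)\le d-t,\qquad 1\le t\le d.
\end{equation}

Suppose first that every node with $q_i(t)>0$ has $e_i(t)>t-1$, as is the case when $t=1$. Then $q_i(t)<(d-t+1)/p_i$ for all $i$, so the sum is an integer smaller than $d-t+1$.

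Otherwise, some node has $q_i(t)>0$ and $e_i(t)\le t-1$. Since $e_i$ never decreases, this node was a candidate in slot $t-1$ with deadline at most $d$. The node $j$ served in that slot therefore had $q_j(t-1)>0$, and its service lowered $q_j$ by at least one. The other terms did not change, so \eqref{eq:invariant} passes from $t-1$ to $t$.

At $t=d$, \eqref{eq:invariant} gives $q_i(d)=0$, that is, $d<e_i(d)+p_i$.
\end{proof}

\begin{theorem}[Performance Guarantee of Back-Off]\label{thm:backoff}
In every system $\{w_i,D_i\}_{i\in\Nodes}$, Back-Off is drop-free and satisfies the maximum-age bound \eqref{eq:max}. Its cost is at most $2J^*$, and at most $\frac43J^*$ if $\sum_i1/D_i\le1$.
\end{theorem}

\begin{proof}
The transmissions of node $i$ are at least $p_i\ge D_i$ slots apart. Hence the policy is drop-free, and $e_i(t)\le s_i(t)+p_i$. A candidate with the smallest countdown has the earliest deadline, and a transmission of node $j$ in slot $t$ raises $e_j$ from at most $t$ to $t+p_j$. By \eqref{eq:periods}, Lemma~\ref{lem:deadline} applies and gives
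\[
t<e_i(t)+p_i\le s_i(t)+2p_i.
\]
Thus $a_i(t)<2p_i$, and Lemma~\ref{lem:short} completes the proof.
\end{proof}

\textbf{Example:} For the periods $(2,3,7)$ used in \cite{source}, the first twelve slots go to the nodes $1,2,1,3,1,2,1,-,1,2,1,3$, with slot $8$ idle. For $d=12$, the left side of \eqref{eq:invariant} takes the values $9,8,7,6,5,4,3,2,2,1,0,0$. It fails to decrease only when no candidate has a deadline of at most $d$. The first case of the induction then bounds it directly.

\subsection{Max-Weight Policy}

In slot $t$, Max-Weight considers the nodes with $f_i(t)=0$ and schedules one for which the AoI times $w_i/r_i^*$ is largest. If there is no such node, the slot stays idle. The policy is drop-free by definition, so the quantity being maximized is $w_ia_i(t)/r_i^*$.

\begin{theorem}[Performance Guarantee of Max-Weight]\label{thm:mw}
In every system $\{w_i,D_i\}_{i\in\Nodes}$, the cost of Max-Weight is at most $2J^*$, and at most $\frac53J^*$ if $\sum_i1/D_i\le1$.
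\end{theorem}

\begin{proof}
Let $M(t)=\sum_jx_j(t)\,w_ja_j(t)/r_j^*$ be the value of the scheduled node, or $0$ in an idle slot. Every node with $f_i(t)=0$ has $w_ia_i(t)\le r_i^*M(t)$. Since $\sum_ir_i^*\le1$,
\begin{equation}\label{eq:mw}
\sum_{i:\,f_i(t)=0}w_ia_i(t)\le M(t).
\end{equation}
Each transmission of node $j$ ends one of its runs, and its age in that slot is the length of the run. The lengths add up to $T$, so
\begin{equation}\label{eq:peaks}
\sum_{t=1}^TM(t)\le T\sum_{j\in\Nodes}\frac{w_j}{r_j^*}.
\end{equation}
In each run of node $i$, the slots with $f_i(t)=1$ form an initial segment of fewer than $D_i$ slots. Their ages average at most $D_i/2$, so over all runs they contribute at most $TD_i/2$ to $\sum_{t\le T}a_i(t)$. Together with \eqref{eq:mw}, \eqref{eq:peaks}, and \eqref{eq:cost2}, this gives
\[
J^\pi\le\frac1N\sum_{i\in\Nodes}w_i\left(\frac1{r_i^*}+\frac32D_i\right).
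\]
The term in parentheses is at most $2L_i$. If $r_i^*=1/D_i$, it equals $\frac52D_i\le\frac53L_i$. Both claims now follow from Theorem~\ref{thm:lower}.
\end{proof}

\section{Comparison with Earlier Proofs}
\label{sec:compare}

Theorems~\ref{thm:power}--\ref{thm:mw} contain Theorems 2--6 and Corollary 1 of \cite{source}, with the same policies and constants. No result from the references was used to prove them. This section records what has been removed and which ideas are inherited.

\subsection{The Deadline Property}

The proof in \cite{source} defines wait gaps and connected chains of them, and selects a longest chain that ends at the first zero countdown. Three auxiliary lemmas then bound the countdowns, the periods, and the numbers of transmissions in that chain. An analysis of the case of equality yields the contradiction. Lemma~\ref{lem:deadline} replaces all of this.

The closest earlier result is \cite[Theorem 4.1]{kuszmaul}, which is proved by the busy-interval method of real-time scheduling. That proof takes the first missed deadline and goes back to the last slot that was idle or served a later deadline. It shows that the requests served in between have both their release times and their deadlines in this interval, and then counts such requests in two ways. Our proof selects no interval, keeps no record of requests, and looks back only one slot.

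The saving does not come from treating a special case, because Lemma~\ref{lem:deadline} implies that theorem. For a bamboo with growth rate $h_i>0$, take $p_i=e_i(1)=1/h_i$, so that its height just before the cut in slot $t$ is $1+(t-e_i(t))/p_i$. The candidates are the bamboos of height at least $1$. Removing one unit from a candidate, or cutting it to the ground, raises $e_i$ by at least $p_i$. If $\sum_ih_i\le1$, the lemma says that all heights stay below $2$.

Our lemma has two precedents. The count $q_i(t)$ is a state-dependent form of the demand bound function for sporadic tasks \cite{baruah}. An induction on time with a fixed deadline and two cases appears in \cite[Proposition 2.2]{devanur}, for general sets of unit jobs. There, the number of completed jobs is compared with the work done by a fractional schedule. To apply it to Back-Off, one must also extract the jobs from the execution, construct a fractional schedule, and verify its completion and packing conditions. Running the induction on the remaining demand itself removes these steps.

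\subsection{The Age Estimates}

In \cite{source}, the shift identity is proved only for drop-free policies, and an optimal policy is then modified to be drop-free. The accepted age makes this reduction unnecessary. The Cauchy--Schwarz step in Theorem~\ref{thm:lower} is the standard one \cite{kadota18,source}. By inserting the run counts directly into \eqref{eq:program}, we avoid long-term rates and the question of their existence.

The packing in Theorem~\ref{thm:power} is the classical one for periods that divide one another \cite{holte}; see \cite{li} for its use in AoI scheduling. Periodicity settles existence and the absence of collisions together, whereas \cite{source} proves them as two theorems.

Inequality \eqref{eq:mw} is the key step of the Max-Weight analysis in \cite{source}, which uses a linear Lyapunov function as in \cite{kadota19}. We replace the drift computation by \eqref{eq:peaks}. It expresses the familiar fact that the ages at transmission times add up to at most the elapsed time (see, e.g., \cite{talak}).

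\section{Conclusions}
\label{sec:conclusion}

We reproved the guarantees of Power-2, Back-Off, and Max-Weight for a reliable channel with constant processing times. Once the age is measured from accepted transmissions, every estimate becomes a statement about runs. No policy can have too many runs, which gives the lower bound. Power-2 and Back-Off keep all runs short, the first by periodicity and the second by inequality \eqref{eq:invariant}. Max-Weight charges the ages of the waiting nodes to the length of the run that it ends.

\begin{thebibliography}{99}

\bibitem{kaul}
S.~Kaul, R.~Yates, and M.~Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.

\bibitem{survey}
R.~D. Yates, Y.~Sun, D.~R. Brown III, S.~K. Kaul, E.~Modiano, and S.~Ulukus, ``Age of information: An introduction and survey,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~39, no.~5, 2021, arXiv:2007.08564.

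\bibitem{kadota18}
I.~Kadota, A.~Sinha, E.~Uysal-Biyikoglu, R.~Singh, and E.~Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018, arXiv:1801.01803.

\bibitem{kadota19}
I.~Kadota and E.~Modiano, ``Minimizing the age of information in wireless networks with stochastic arrivals,'' arXiv:1905.07020, 2019.

\bibitem{talak}
R.~Talak, S.~Karaman, and E.~Modiano, ``Optimizing age of information in wireless networks with perfect channel state information,'' arXiv:1803.06471, 2018.

\bibitem{li}
C.~Li, S.~Li, Y.~Chen, Y.~T. Hou, and W.~Lou, ``AoI scheduling with maximum thresholds,'' in \emph{Proc. IEEE INFOCOM}, 2020.

\bibitem{source}
C.~Nikunram, W.~Meesena, S.~J. Turner, and S.~Supittayapornpong, ``Minimizing age of processed information in wireless networks,'' arXiv:2210.00956, 2022.

\bibitem{liu}
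C.~L. Liu and J.~W. Layland, ``Scheduling algorithms for multiprogramming in a hard-real-time environment,'' \emph{J. ACM}, vol.~20, no.~1, pp.~46--61, 1973.

\bibitem{baruah}
S.~K. Baruah, A.~K. Mok, and L.~E. Rosier, ``Preemptively scheduling hard-real-time sporadic tasks on one processor,'' in \emph{Proc. IEEE Real-Time Systems Symposium}, 1990.

\bibitem{devanur}
N.~R. Devanur, K.~Makarychev, D.~Panigrahi, and G.~Yaroslavtsev, ``Online algorithms for machine minimization,'' arXiv:1403.0486, 2014.

\bibitem{kuszmaul}
J.~Kuszmaul, ``Bamboo trimming revisited: Simple algorithms can do well too,'' in \emph{Proc. ACM SPAA}, 2022, pp.~411--417, arXiv:2201.07350.

\bibitem{holte}
R.~Holte, A.~Mok, L.~Rosier, I.~Tulchinsky, and D.~Varvel, ``The pinwheel: A real-time scheduling problem,'' in \emph{Proc. 22nd Hawaii Int. Conf. System Sciences}, 1989.

\end{thebibliography}

\end{document}
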